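# ESTIMABILITY OF COLOURED GAUSSIAN GRAPHICAL MODELS FROM DISCRETE DATA: HOW MANY BINARY OBSERVATIONS REPLACE $n$ GENERIC ONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear concentration model is *$n$-estimable* if its score matching estimator exists at generic samples of size $n$. This gives no guarantee for binary or rounded data, which lie in a null set. We ask how many such observations are needed. For a model of dimension $d$, the Schwartz–Zippel lemma gives $O(n\log d)$. We prove that
$$n+O\Big(\sqrt{n\Lambda\log(e+n/\Lambda)}+\Lambda\Big),\qquad \Lambda=\log(d/\delta),$$
independent observations suffice with probability $1-\delta$, for every $n$-estimable model, coloured graphs included. The assumption is that each observation has conditionally independent coordinates, none taking a single value with conditional probability above a fixed $\alpha<1$. Thus $(1+o(1))n$ random binary observations replace $n$ generic ones whenever $\log d=o(n)$. The additive logarithm cannot be removed, even if the binary sample is chosen as well as possible, and there are models with $d=O(n^3)$ for which no $\pm1$ sample of size $n$ works. The proof compares one discrete observation with a random number of generic observations, whose mean is exactly one. A similar bound holds over every finite field.

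## 1. Introduction

**Estimability and generic samples.** A linear concentration model is a subspace $L\subseteq\mathrm{Sym}_p(\mathbb R)$ containing a positive definite matrix. We write $d=\dim L$. The main examples are the coloured graphs of Højsgaard and Lauritzen [12]. There $L$ consists of the matrices that vanish on non-edges and are constant on each vertex class and each edge class, so $d$ counts the colours.

For a sample $X\in\mathbb R^{p\times m}$ with the observations as columns, put
$$L_X=\{K\in L: KX=0\}.$$
Forbes and Lauritzen [8] show that the linear equations defining the score matching estimator (SME) have a unique solution exactly when $L_X=0$. One then says that the SME *exists*, although the solution need not be positive definite. In that case the maximum likelihood estimator (MLE) exists too [8, Proposition 3]. The model is *$n$-estimable* if $L_X=0$ for some, and hence for Lebesgue-almost every, $X\in\mathbb R^{p\times n}$. The least such $n$ is its *score matching threshold* [10].

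**Discrete samples.** The paper [16] refutes the counting criterion for estimability conjectured in [8]. To show that particular models *are* estimable it uses two kinds of sample. Its explicit certificates have entries in $\{0,\pm1\}$, while its census draws entries modulo the prime $2^{61}-1$, so that they behave generically. This suggests a question.

> Fix the alphabet, for instance $\{0,1\}$, and let the model be arbitrary. How many observations does an $n$-estimable model need?

The question concerns data as well as certificates, since data are recorded to finite precision. For $\frac12\le\alpha<1$, call a random vector **$\alpha$-spread** if its law is a mixture of product laws in which no coordinate has an atom of mass greater than $\alpha$. Uniform vectors in $\{0,1\}^p$ and $\{\pm1\}^p$ are $\frac12$-spread. Rounded Gaussian vectors are $\alpha$-spread for a suitable $\alpha$ (Corollary 4.4).

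**What is known.** Estimability is witnessed by a nonzero minor of degree $d$ in the entries of $X$. By the Schwartz–Zippel lemma [20], entries drawn from $2d$ or more values succeed with probability at least $\frac12$. Splitting the entries into binary digits shows that $n\lceil\log_2 2d\rceil$ binary observations suffice. We know of no better published bound valid for all models.

For the saturated model the question is the rank of a random binary matrix, studied by Komlós [15] and Odlyzko [19]. For an uncoloured graph one can delete vertices of small degree in turn and apply Odlyzko's bound, which gives $2n+O(\log p)$. Colours obstruct this argument. Sharp results also exist for particular structured matrices, such as Boolean tensor powers [17].

In rigidity theory, Fekete and Jordán [7] and Adiprasito and Nevo [1] fix the dimension and ask how many locations the vertices need. They show that no fixed finite set of locations serves all graphs. Over finite fields, Chen and Ye [5] and Moshkovitz and Zhu [18] show that the analytic rank of a tensor changes by at most a constant factor under field extension. Recent work on thresholds of general and coloured models [3, 13] concerns continuous data.

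**Results.** For $\alpha$-spread observations, discreteness has an additive cost, and it is of lower order as soon as the threshold is superlogarithmic.

- Theorem 3.2: under a fourth-moment condition satisfied by $\alpha$-spread vectors, one observation reduces the expected kernel at least as much as $G$ generic observations do. Here $G$ is an explicit random integer of mean one, whose law does not depend on the model.
- Theorem 4.2: for every $n$-estimable model, independent $\alpha$-spread observations achieve the bound in the abstract, with a constant depending only on $\alpha$. If $n$ is the score matching threshold and $n/\log p\to\infty$, the discrete threshold is $(1+o(1))n$ (Corollary 4.3).
- Theorem 5.1: for $d\ge n(n+1)/2$, the worst $n$-estimable coloured graph with at most $d$ colours needs $\Theta(n+\log d)$ uniform binary observations. The leading constant is determined when either term dominates. Propositions 5.2 and 5.3 give lower bounds that hold for every sample over the alphabet.
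- Theorem 6.1: over any finite field, $n+6\sqrt{n\Lambda}+4\Lambda$ uniform observations replace $n$ generic ones over the algebraic closure.

We do not know whether the square-root term is necessary.

The proof uses the Harder–Narasimhan filtration and the scaling theorem of King [14] and Gurvits [11], which are familiar from the study of noncommutative rank [9]. We include proofs of the versions we need. What we believe to be new is the comparison with a random number of generic observations, and its consequences.

**Organisation.** Section 2 reduces the problem to a single observation, which Section 3 treats. Section 4 proves the upper bounds, Section 5 the lower bounds, and Section 6 the finite-field version. Section 7 lists what is quoted, and Section 8 what remains open.

## 2. Preliminaries

**Generic nullity.** Symmetry of the matrices plays no part in the upper bounds. Let $\mathbb F$ be $\mathbb R$ or the algebraic closure of a finite field. A *matrix space* is a linear space $L$ of linear maps from $\mathbb F^p$ to a finite-dimensional space $W$. Define $L_X$ as above, and for $j\ge0$ put
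$$f_L(j)=\min_{Y\in\mathbb F^{p\times j}}\dim L_Y,\qquad r_L(j)=\dim L-f_L(j).$$
The function $f_L$ is nonincreasing and vanishes for $j\ge p$. We call $L$ $n$-estimable if $f_L(n)=0$. The design map of one observation is $D(x):L\to W$, $K\mapsto Kx$, with kernel $L_x$. Logarithms are natural unless a base is shown, and $\|\cdot\|$ is the Frobenius norm.

**Lemma 2.1.** *There is a basis $y^1,\dots,y^p$ of $\mathbb F^p$ such that $L_j:=L_{(y^1,\dots,y^j)}$ has dimension $f_L(j)$ for $0\le j\le p$. For this basis, $f_{L_j}(i)=f_L(j+i)$ for all $i\ge0$.*

*Proof.* Each requirement on the $y^j$ defines a nonempty Zariski-open set, and $\mathbb F$ is infinite, so they can be met together. The inequality $f_{L_j}(i)\ge f_L(j+i)$ holds by definition. For the reverse, use the next $i$ basis vectors, or all the remaining ones if $j+i>p$. ∎

**The worth of an observation.**

**Definition 2.2.** Let $G$ be a random nonnegative integer. A random vector $x\in\mathbb F^p$ is *worth $G$* if every matrix space $L$ satisfies
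$$\mathbb E\dim L_x\le\mathbb E f_L(G),\qquad\text{equivalently}\qquad \mathbb E\operatorname{rank}D(x)\ge\mathbb E\,r_L(G).$$

The property is preserved by mixtures of laws of $x$. Taking $L$ to be all linear forms shows that it forces $\mathbb E\min(G,p)\le1$. So mean one is the most that can hold in all dimensions.

Write $S_m=G_1+\dots+G_m$ for a sum of independent copies of $G$.

**Proposition 2.3.** *If the columns $x^1,\dots,x^m$ of $X$ are independent and each is worth $G$, then*
$$\mathbb E\dim L_X\le\mathbb E f_L(S_m).$$
*In particular, if $L$ is $n$-estimable of dimension $d$, then $\mathbb P(L_X\ne0)\le d\,\mathbb P(S_m<n)$.*

*Proof.* Let $x$ be worth $G$ and let $0\le j\le p$. With $L_j$ as in Lemma 2.1, we have $f_{L_x}(j)\le\dim (L_j)_x$ for every $x$. Applying Definition 2.2 to $L_j$ gives
$$\mathbb E f_{L_x}(j)\le\mathbb E f_{L_j}(G)=\mathbb E f_L(j+G).\tag{1}$$
For $j>p$ the two outer terms vanish, so the inequality holds for all $j$.

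Put $L^{(i)}=L_{(x^1,\dots,x^i)}$, and take the $G_i$ independent of $X$. Condition on $x^1,\dots,x^{i-1}$ and on $G_{i+1},\dots,G_m$, and apply (1) to $L^{(i-1)}$:
$$\mathbb E f_{L^{(i)}}(G_{i+1}+\dots+G_m)\le\mathbb E f_{L^{(i-1)}}(G_i+\dots+G_m).$$
Chaining these inequalities proves the first claim. The second follows from Markov's inequality, since $f_L\le d$ and $f_L(j)=0$ for $j\ge n$. ∎

**A lower tail bound.** Our main example of $G$ has infinite variance, but only the lower tail of $S_m$ matters.

**Lemma 2.4.** *Suppose that $\mathbb EG=1$, $0<\varepsilon\le\frac12$, and*
$$\varepsilon\sum_{k\ge1}(1-\varepsilon)^{k-1}\,\mathbb E(G-k)_+\le\eta\le\tfrac12 .$$
*If $\Lambda>0$ and $m\ge n+(\varepsilon+3\eta)n+2\Lambda/\varepsilon$, then $\mathbb P(S_m<n)\le e^{-\Lambda}$.*

*Proof.* Put $t=1-\varepsilon$. Summing a geometric series twice gives, for every integer $g\ge0$,
$$t^g=1-\varepsilon g+\varepsilon^2\sum_{k\ge1}t^{k-1}(g-k)_+ .$$
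Hence $\mathbb E\,t^G\le e^{-\varepsilon(1-\eta)}$. Since $-\log t\le\varepsilon+\varepsilon^2$,
$$\mathbb P(S_m<n)\le t^{-n}(\mathbb E\,t^G)^m\le\exp\big(\varepsilon(1+\varepsilon)n-\varepsilon(1-\eta)m\big).$$
The hypothesis gives $m\ge(1+2\eta)\big((1+\varepsilon)n+\Lambda/\varepsilon\big)$. As $(1+2\eta)(1-\eta)\ge1$, the exponent is at most $-\Lambda$. ∎

## 3. One observation is worth one on average

In this section $\mathbb F=\mathbb R$. The following variance condition is of a kind standard in random matrix theory [2].

**Definition 3.1.** Let $C>0$. A random vector in $\mathbb R^p$ is *$C$-regular* if its law is a mixture of laws of vectors $Ty$, where $T\in\mathbb R^{p\times N}$ has rank $p$ and the random vector $y\in\mathbb R^N$ satisfies
$$\mathbb E\,yy^{\mathsf T}=I,\qquad\operatorname{Var}(y^{\mathsf T}By)\le C\|B\|^2\quad\text{for all symmetric }B.\tag{2}$$

The variance bound then holds for every $B$, since symmetrising does not increase the norm. Define $G_C$ by
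$$\mathbb P(G_C\ge j)=\frac{C}{(j+C)(j+C-1)},\qquad j\ge1.$$
These probabilities telescope, so that for integers $k\ge0$
$$\mathbb E\min(G_C,k)=\frac k{k+C},\qquad\mathbb EG_C=1,\qquad\mathbb E(G_C-k)_+=\frac C{k+C}.\tag{3}$$

**Theorem 3.2.** *Every $C$-regular vector is worth $G_C$.*

We split the design map into pieces that can be put in isotropic position, and estimate the rank of each piece by a second moment.

Let $A_1,\dots,A_N:E\to W$ be linear maps between finite-dimensional spaces. A *subpair* is a pair of subspaces $(E',W')$ with $A_iE'\subseteq W'$ for all $i$. The *slope* of a nonzero subpair is $\dim E'/\dim W'\in[0,\infty]$. The nonzero pair $(E,W)$ is *stable* if every nonzero proper subpair has strictly smaller slope.

**Lemma 3.3.** *There is a chain of subpairs $(0,0)=(E_0,W_0)\subset\dots\subset(E_h,W_h)=(E,W)$ whose successive quotients are stable and have nonincreasing slopes.*

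*Proof.* Among the nonzero subpairs of largest slope, choose $(E_1,W_1)$ of least total dimension. It is stable. Continue in $(E/E_1,W/W_1)$. A subpair of the quotient with larger slope than $(E_1,W_1)$ would have a preimage that also has larger slope, which is impossible. ∎

**Lemma 3.4** (King [14], Gurvits [11]). *Let $(E,W)$ be stable, with $e=\dim E>0$ and $w=\dim W>0$. In suitable bases,*
$$\sum_iA_iA_i^{\mathsf T}=I_w,\qquad\sum_iA_i^{\mathsf T}A_i=\frac we\,I_e .\tag{4}$$

*Proof.* We show that $\sum_i\|gA_ig'\|^2$ attains its minimum over $(g,g')\in SL_w\times SL_e$. By the polar decomposition it suffices to consider $\Phi(S,R)=\sum_i\|\exp(S)A_i\exp(-R)\|^2$, with $S,R$ symmetric and traceless. Let $u_a$ and $v_b$ be orthonormal eigenbases of $S$ and $R$, with eigenvalues $s_a$ and $t_b$. Then
$$\Phi(\tau S,\tau R)=\sum_{a,b}c_{ab}\exp\big(2\tau(s_a-t_b)\big),\qquad c_{ab}=\sum_i(u_a^{\mathsf T}A_iv_b)^2,$$
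which is convex in $\tau$.

Suppose this does not tend to infinity as $\tau\to+\infty$. Then $c_{ab}=0$ whenever $s_a>t_b$. So for every real $\theta$, the spaces $E^\theta=\operatorname{span}\{v_b:t_b\le\theta\}$ and $W^\theta=\operatorname{span}\{u_a:s_a\le\theta\}$ form a subpair. By stability, the right-continuous step function
$$\theta\mapsto\frac{\dim W^\theta}{w}-\frac{\dim E^\theta}{e}$$
is nonnegative, and vanishes only where the subpair is zero or everything. Its integral is $\operatorname{tr}R/e-\operatorname{tr}S/w=0$, so it vanishes identically. Hence all the $s_a$ and $t_b$ coincide, and $S=R=0$.

Thus $\Phi$ exceeds $\Phi(0,0)$ somewhere on each ray from the origin. It then does so on nearby rays, and by convexity at all later points of those rays. Compactness of the unit sphere shows that $\Phi>\Phi(0,0)$ outside a bounded set, so the minimum is attained.

Change bases so that the minimum is at the identity. Differentiating there shows that both sums in (4) are scalar matrices. The $A_i$ are not all zero, since otherwise $(E,0)$ would contradict stability. The two sums have equal traces, so a common rescaling gives (4). ∎

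**Lemma 3.5.** *Let $(E,W)$ be stable with $e,w>0$ and slope $k=e/w$. If $y$ satisfies (2), then*
$$\mathbb E\operatorname{rank}\Big(\sum_iy_iA_i\Big)\ge w\,\frac k{k+C}.$$

*Proof.* Use the bases of Lemma 3.4. Put $A=\sum_iy_iA_i$ and
$$Z=AA^{\mathsf T}=\sum_{i,j}y_iy_jA_iA_j^{\mathsf T}.$$
Then $\mathbb EZ=I_w$. Each entry of $Z$ is a quadratic form in $y$, so (2) and (4) give
$$\mathbb E\|Z-I\|^2\le C\sum_{i,j}\|A_iA_j^{\mathsf T}\|^2=C\operatorname{tr}\Big[\Big(\sum_iA_i^{\mathsf T}A_i\Big)^2\Big]=\frac{Cw}k .$$
For any real $\lambda$, each zero eigenvalue of $Z$ contributes $1$ to $\|I-\lambda Z\|^2$. Therefore
$$w-\mathbb E\operatorname{rank}A\le\mathbb E\|I-\lambda Z\|^2\le w(1-\lambda)^2+\lambda^2\frac{Cw}k .$$
At $\lambda=k/(k+C)$ the right side is $wC/(k+C)$. ∎

*Proof of Theorem 3.2.* We may assume that $x=Ty$ as in Definition 3.1. Given $L$, let $A_i:L\to W$ be the design map of the $i$th column of $T$, so that $D(x)=\sum_iy_iA_i$. Since $T$ is onto, every subpair $(E',W')$ satisfies $Kv\in W'$ for all $K\in E'$ and all $v\in\mathbb R^p$.

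Take the chain of Lemma 3.3, with quotients of dimensions $(e_s,w_s)$ and slopes $k_s$. Let $\sum'$ denote summation over the $s$ with $e_s,w_s>0$. The map $D(x)$ is block triangular for this chain, so its rank is at least the sum of the ranks of its diagonal blocks. Lemma 3.5 gives
$$\mathbb E\operatorname{rank}D(x)\ge{\sum_s}'\,w_s\frac{k_s}{k_s+C}.\tag{5}$$

Next fix $j\ge0$. Let $\sigma$ be the last index with $k_\sigma\ge j$, or $0$ if there is none. For any $Y\in\mathbb R^{p\times j}$, the map $K\mapsto KY$ sends $E_\sigma$ into the direct sum of $j$ copies of $W_\sigma$. Since the slopes are nonincreasing,
$$r_L(j)\le j\sum_{s\le\sigma}w_s+\sum_{s>\sigma}e_s=\sum_s\min(jw_s,e_s)={\sum_s}'\,w_s\min(j,k_s).\tag{6}$$

The function $k\mapsto\mathbb E\min(G_C,k)$ is linear between consecutive integers. By (3) it agrees at the integers with the concave function $k/(k+C)$, so it is at most $k/(k+C)$ for all real $k\ge0$. Averaging (6) over $j=G_C$ and comparing with (5) gives $\mathbb E\,r_L(G_C)\le\mathbb E\operatorname{rank}D(x)$. ∎

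**Remark 3.6.** The relative loss of order $1/k$ in Lemma 3.5 cannot be improved in terms of the slope alone. For $p\ge2$ the skew-symmetric $p\times p$ matrices give a stable pair of slope $(p-1)/2$, and $D(x)$ is never onto, because $Kx\perp x$. This loss is the source of the extra logarithm under the square root in Theorem 4.2.

## 4. Binary and rounded samples

**Lemma 4.1.** *An $\alpha$-spread vector is $C$-regular with $C=\frac1{\alpha(1-\alpha)}-2$.*

*Proof.* We may assume that the coordinates are independent. We first write the law of each as a mixture of two-point laws with masses in $[1-\alpha,\alpha]$.

Suppose no atom exceeds $\frac12$. Let $Q$ be the quantile function and $U$ be uniform on $(0,\frac12)$. Then $Q(U)<Q(U+\frac12)$ almost surely, and the law is the mixture of the uniform laws on these pairs. Suppose instead that an atom $c$ has mass $\theta\in(\frac12,\alpha]$. Then the law is a mixture of the laws $\theta\delta_c+(1-\theta)\delta_z$ with $z\ne c$.

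So we may assume $x_a=\mu_a+\sigma_a\xi_a$, where $\sigma_a>0$ and the $\xi_a$ are independent two-point variables of mean $0$ and variance $1$. If $\xi_a$ has masses $\theta_a$ and $1-\theta_a$, then
$$\xi_a^2=1+\gamma_a\xi_a,\qquad\gamma_a^2=\frac1{\theta_a(1-\theta_a)}-4\le C-2 .$$
Take $y=(1,\xi_1,\dots,\xi_p)^{\mathsf T}$, indexed from $0$, and $T=[\,\mu\mid\operatorname{diag}\sigma\,]$. Then $x=Ty$, $T$ has rank $p$, and $\mathbb E\,yy^{\mathsf T}=I$. For symmetric $B$,
$$y^{\mathsf T}By=\operatorname{tr}B+\sum_{a\ge1}(2B_{0a}+\gamma_aB_{aa})\xi_a+2\sum_{1\le a<b}B_{ab}\xi_a\xi_b .$$
The variables $\xi_a$ and $\xi_a\xi_b$ are centred and orthonormal. By Cauchy–Schwarz the variance is at most
$$\sum_{a\ge1}(2+\gamma_a^2)(2B_{0a}^2+B_{aa}^2)+4\sum_{1\le a<b}B_{ab}^2\le C\|B\|^2 .\qquad∎$$

**Theorem 4.2.** *For each $C>0$ there is a constant $c$ with the following property. Let $L$ be an $n$-estimable linear concentration model of dimension $d$, let $0<\delta<1$, and put $\Lambda=\log(d/\delta)$. Suppose that $X$ has $m$ independent $C$-regular columns, where*
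$$m\ge n+c\Big(\sqrt{n\Lambda\log(e+n/\Lambda)}+\Lambda\Big).\tag{7}$$
*Then the SME and the MLE exist at $X$ with probability at least $1-\delta$. In particular this holds for independent $\alpha$-spread columns, with $c$ depending only on $\alpha$.*

*Proof.* By Theorem 3.2 and Proposition 2.3, it suffices to show that $\mathbb P(S_m<n)\le e^{-\Lambda}$ for $G=G_C$. For $0<\varepsilon\le\frac12$, (3) gives
$$\varepsilon\sum_{k\ge1}(1-\varepsilon)^{k-1}\frac C{k+C}\le\frac{C\varepsilon\log(1/\varepsilon)}{1-\varepsilon}\le2C\varepsilon\log(1/\varepsilon)=:\eta .$$
Choose $\varepsilon_0\in(0,1/e]$, depending only on $C$, so that $\eta\le\frac12$ whenever $\varepsilon\le\varepsilon_0$. For such $\varepsilon$, Lemma 2.4 applies as soon as
$$m\ge n+(1+6C)\,n\varepsilon\log(1/\varepsilon)+2\Lambda/\varepsilon .\tag{8}$$

Put $u=n/\Lambda$, $\ell=\log(e+u)$ and $\varepsilon=\min\{\varepsilon_0,(u\ell)^{-1/2}\}$. Then $\Lambda/\varepsilon\le\Lambda/\varepsilon_0+\sqrt{n\Lambda\ell}$. If $\varepsilon=(u\ell)^{-1/2}$, then $\log(1/\varepsilon)\le\ell$, so $n\varepsilon\log(1/\varepsilon)\le\sqrt{n\Lambda\ell}$. Otherwise $u<\varepsilon_0^{-2}$, so $n\varepsilon\log(1/\varepsilon)\le n\le\Lambda/\varepsilon_0^2$. In both cases (7) implies (8) for a suitable $c$. The last sentence of the theorem follows from Lemma 4.1. ∎

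**Corollary 4.3.** *Fix $\alpha<1$ and $\varepsilon>0$. Consider any sequence of models on $p\ge2$ variables whose score matching thresholds $n$ satisfy $n/\log p\to\infty$. With $m\ge(1+\varepsilon)n$ independent $\alpha$-spread observations, the SME exists with probability tending to one. With $m<n$ it exists at no sample.*

*Proof.* Take $\delta=1/p$. Then $\Lambda\le3\log p=o(n)$, and the right side of (7) is $(1+o(1))n$. The second statement is the definition of $n$. ∎

**Corollary 4.4.** *Draw independent observations from $N(0,\Sigma)$ with $\Sigma\succeq\sigma^2I$, and round each coordinate to the nearest multiple of $h>0$. Theorem 4.2 holds for the rounded sample, with $c$ depending only on $h/\sigma$.*

*Proof.* Write an observation as $z+\sigma g$, with $z\sim N(0,\Sigma-\sigma^2I)$ and $g\sim N(0,I)$ independent. Given $z$, the rounded coordinates are independent, and their atoms have mass at most $\mathbb P(|g_1|\le h/2\sigma)<1$. ∎

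**Corollary 4.5.** *Let a graph on $p$ vertices be independent in the generic rigidity matroid of dimension $n-1$. Place its vertices independently and uniformly in $\{0,1\}^m$, where $m$ satisfies (7) with $C=2$ and $d=p^2$. With probability at least $1-\delta$ the framework has no nonzero equilibrium stress.*

*Proof.* Gross and Sullivant [10, Theorems 2.5 and 6.3] show that this independence is equivalent to $n$-estimability of the uncoloured model $L$. If the rows of $X$ are the positions of the vertices, the matrix of an equilibrium stress lies in $L_X$. ∎

When $n$ is small compared with $\log d$, a simpler comparison gives a better constant. It rests on the multiplicity form of the Schwartz–Zippel lemma, due to Dvir, Kopparty, Saraf and Sudan [6]. We repeat their induction for non-uniform laws.

**Proposition 4.6.** *An $\alpha$-spread vector is worth a Bernoulli variable of mean $1-\alpha$. Hence, for an $n$-estimable model of dimension $d$ and $m$ independent $\alpha$-spread observations,*
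$$\mathbb P(L_X\ne0)\le d\;\mathbb P\big(\mathrm{Bin}(m,1-\alpha)<n\big).$$

*Proof.* We may assume independent coordinates. We claim that every nonzero polynomial $P$ satisfies $\mathbb E\operatorname{mult}_xP\le\alpha\deg P$, where $\operatorname{mult}_x$ is the order of vanishing at $x$.

Induct on the number of variables. Write $P=\sum_{i\le t}P_i(x')x_p^i$ with $P_t\ne0$. Fix $x'$, put $\mu=\operatorname{mult}_{x'}P_t$, and choose a partial derivative $\partial$ of order $\mu$ in $x'$ with $\partial P_t(x')\ne0$. The polynomial $g=\partial P(x',\cdot)$ has degree $t$, and
$$\operatorname{mult}_xP\le\mu+\operatorname{mult}_{x_p}g .$$
Given $x'$, the last term has mean at most $\alpha t$. By induction $\mathbb E\mu\le\alpha(\deg P-t)$. This proves the claim.

Now let $P$ be a nonzero minor of $D(x)$ of order $r=r_L(1)$. It has degree $r$ and vanishes at $x$ to order at least $r-\operatorname{rank}D(x)$. So $\mathbb E\operatorname{rank}D(x)\ge(1-\alpha)r$, and Proposition 2.3 applies. ∎

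## 5. The logarithm is necessary

Let $m^*(n,d)$ be the least $m$ such that, for every $n$-estimable coloured graph with at most $d$ colours, the SME exists at a uniform $0/1$ sample of size $m$ with probability at least $\frac12$.

**Theorem 5.1.** *For $d\ge\max\{2,n(n+1)/2\}$,*
$$\max\{n,\log_2d\}\le m^*(n,d)=O(n+\log d).$$
*In this range, $m^*(n,d)=(1+o(1))\,n$ as $n/\log d\to\infty$, and $m^*(n,d)=(1+o(1))\log_2d$ as $n/\log d\to0$.*

*Proof.* The uncoloured complete graph $K_n$ has $n(n+1)/2$ colours and threshold $n$. The uncoloured empty graph on $d$ vertices is $1$-estimable, and its SME exists exactly when $X$ has no zero row. This has probability $(1-2^{-m})^d\le\exp(-d2^{-m})$, which is less than $\frac12$ if $2^m<d$. These two graphs give the lower bound.

Theorem 4.2 with $\delta=\frac12$ gives the upper bound and the first asymptotic formula. For the second, fix $\varepsilon>0$ and take $m=\lceil(1+\varepsilon)\log_2d\rceil$. By Proposition 4.6 the failure probability is at most $d\,2^{-m}(em/n)^n$. This tends to zero, because $(em/n)^n=2^{o(m)}$. ∎

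The empty graph is certified by the single observation $(1,\dots,1)^{\mathsf T}$, so one might hope that a well-chosen sample avoids the logarithm. It does not. The next proof adapts the pigeonhole argument of [7].

**Proposition 5.2.** *For every $N\ge2$ there are a $3$-estimable uncoloured graph on at most $N^3$ vertices and a $1$-estimable coloured graph on at most $3N^3$ vertices with the following property. If the SME exists at a sample of size $m$ whose entries take at most $s\ge2$ values, then $m\ge\log_sN$ for the first graph and $m\ge\frac13\log_sN$ for the second.*

*Proof.* Take $N$ hubs, and for each pair of hubs add $N$ new vertices adjacent to exactly that pair. Let $L$ be the uncoloured model of this graph.

Choose $X\in\mathbb R^{p\times3}$ with every three rows independent, and suppose that $K\in L_X$. The row of $K$ at a new vertex has at most three nonzero entries, so it vanishes. By symmetry, the row at a hub then has only its diagonal entry left, and this vanishes too. So $L$ is $3$-estimable.

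Now let $X$ have $m$ columns and $s$ possible entries, with $s^m<N$. Two hubs $i,j$ have equal rows of $X$, and so do two of their common neighbours $a,b$. In terms of the standard basis vectors, put $u=e_i-e_j$ and $v=e_a-e_b$. Then $uv^{\mathsf T}+vu^{\mathsf T}$ is a nonzero element of $L_X$.

For the coloured graph, take three disjoint copies of this graph and let each colour class consist of the three copies of one vertex or one edge. The model is $\{K\oplus K\oplus K:K\in L\}$, and $m$ observations on it impose the same equations as $3m$ observations on $L$. ∎

Some excess over $n$ can be needed even when $\log d=O(\log n)$. The reason is the classical flex of a bipartite framework whose vertices lie on a quadric [4].

**Proposition 5.3.** *Let $n\ge4$ and $b=\binom n2$. The uncoloured graph $K_{n,b}$ is $n$-estimable, but its SME exists at no $\pm1$ sample of size $n$.*

*Proof.* By Bolker and Roth [4], a complete bipartite graph with at least $n$ vertices on each side and at least $\binom{n+1}2$ in total is generically rigid in $\mathbb R^{n-1}$. Here $p=n+b=\binom{n+1}2$, and the number of edges is $nb=(n-1)p-\binom n2$. So the graph is minimally rigid, hence independent, hence $n$-estimable by [10]. Its dimension is $d=np-\binom n2$.

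Let $X\in\{\pm1\}^{p\times n}$. Its rows on the large side are dependent, since $b>n$. If those on the small side are dependent too, take nonzero $u,v\in\ker X^{\mathsf T}$ supported on the respective sides. Then $0\ne uv^{\mathsf T}+vu^{\mathsf T}\in L_X$.

So assume that the $n$ rows on the small side are independent. Every $KX$ is orthogonal to the $\binom n2$-dimensional space $\{XS:S^{\mathsf T}=-S\}$. Let $J$ be diagonal with entries $+1$ on the small side and $-1$ on the large side, and let $Q=\operatorname{diag}(1,-1,0,\dots,0)$. Writing $\rho_a$ for the rows of $X$, viewed as column vectors,
$$\langle KX,JXQ\rangle=\sum_{a,a'}K_{aa'}J_{a'a'}\,\rho_a^{\mathsf T}Q\rho_{a'}=0 .$$
Indeed the diagonal terms vanish because the entries of $X$ are $\pm1$, and the two terms belonging to an edge cancel. If $JXQ=XS$, the rows on the small side force $S=Q$, which is not skew. Hence $K\mapsto KX$ has rank at most $np-\binom n2-1<d$. ∎

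## 6. Finite fields

Computations such as the census in [16] are done modulo a prime. The comparison also holds over a finite field of any size, for a different reason: the $q$th power of a linear form agrees with a linear form on $\mathbb F_q^p$. In this section $\mathbb F=\overline{\mathbb F}_q$. Estimability refers to samples over $\mathbb F$, and for a coloured graph it need not agree with estimability over $\mathbb R$.

**Theorem 6.1.** *A uniform vector in $\mathbb F_q^p$ is worth the variable $G$ defined by $\mathbb P(G\ge j)=(q-1)q^{-j}$ for $j\ge1$. Consequently, if $L$ is an $n$-estimable matrix space of dimension $d\ge1$, $0<\delta<1$, and $X$ is uniform in $\mathbb F_q^{p\times m}$, then $\mathbb P(L_X\ne0)\le\delta$ whenever*
$$m\ge n+6\sqrt{n\Lambda}+4\Lambda,\qquad\Lambda=\log(d/\delta).$$

*Proof.* We count standard monomials. Take the basis of Lemma 2.1 and write $x=\sum_j\xi_j(x)y^j$. The space $W_j=\{Ky^j:K\in L_{j-1}\}$ has dimension $a_j=r_L(j)-r_L(j-1)$. Put
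$$\mathcal M=\bigoplus_{x\in\mathbb F_q^p}W/\operatorname{im}D(x).$$
This is a quotient of the space of $W$-valued functions on $\mathbb F_q^p$. So it is spanned by the images of the functions $\mu w$, where $\mu$ is a monomial in $\xi_1,\dots,\xi_p$ and $w\in W$.

Order monomials by degree, and then lexicographically with $\xi_1>\dots>\xi_p$. Let $\mathcal M_{\le\mu}$ and $\mathcal M_{<\mu}$ be the spans obtained from the monomials at most $\mu$ and less than $\mu$.

If some exponent of $\mu$ is at least $q$, then $\mu$ agrees on $\mathbb F_q^p$ with a polynomial of lower degree. Hence $\mathcal M_{\le\mu}=\mathcal M_{<\mu}$.

Otherwise, suppose that $\mu\ne1$, and let $j$ be least with $\xi_j\mid\mu$. For $w=Ky^j$ with $K\in L_{j-1}$, the function
$$Kx=\xi_jw+\sum_{l>j}\xi_lKy^l$$
has image zero in $\mathcal M$. Multiplying it by $\mu/\xi_j$ shows that $\mu w\in\mathcal M_{<\mu}$. So $\dim\mathcal M_{\le\mu}/\mathcal M_{<\mu}\le\dim W-a_j$.

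There are $q^p$ monomials with all exponents below $q$, and $(q-1)q^{p-j}$ of them have least index $j$. Summing the bounds and dividing by $q^p$ gives
$$\mathbb E\operatorname{rank}D(x)=\dim W-q^{-p}\dim\mathcal M\ge\sum_{j=1}^p(q-1)q^{-j}a_j=\mathbb E\,r_L(G).$$

Finally $\mathbb EG=1$ and $\mathbb E(G-k)_+=q^{-k}$. Apply Proposition 2.3, and Lemma 2.4 with $\eta=\varepsilon=\min\{\frac12,\sqrt{\Lambda/n}\}$. ∎

## 7. Verification

The proofs have not been formalised, and none depends on computation. Apart from the SME criterion $L_X=0$ of [8], three published results are used without proof:

- that existence of the SME implies existence of the MLE [8], used for the statements about the MLE;
- the rigidity criterion of [10], used in Corollary 4.5 and Proposition 5.3;
- the bipartite rigidity theorem of [4], used in Proposition 5.3.

The results concern existence of the estimators. They make no claim about accuracy, or about positive definiteness of the SME.

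## 8. Open questions

(1) *The second-order term.* Do $n+O(\log d)$ uniform binary observations always suffice? Section 5 rules out exactly $n$, and rules out any bound independent of $d$, but it does not force the square root in (7).

(2) *The intermediate range.* What is the leading constant in $m^*(n,d)$ when $n$ is proportional to $\log d$?

(3) *The likelihood threshold.* The MLE can exist at generic samples with fewer observations than the SME needs. Does Corollary 4.3 hold for the MLE, with $n$ its own threshold?

(4) *Explicit certificates.* Theorem 4.2 gives every $n$-estimable coloured graph a $0/1$ certificate of size $O(n+\log d)$. Can one be found in deterministic polynomial time?
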